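\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Ob}{\overline{\Omega}}

\begin{document}
\title[Learning gradient flows at any time step]{Learning gradient flows with optimal control neural networks: error bounds at any time step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The error bounds of Tian, Ganapathysubramanian and Liu for Optimal Control Neural Networks (OCN) contain powers of the observation step $\Delta t$ that remain when the training loss is zero. We show that these terms disappear when a gradient flow is observed from initial points spread over a potential well. The reason is a uniqueness theorem: on a bounded component of a sublevel set, a $C^2$ potential is determined up to a constant by its flow map at any one time, with no condition on its critical points. From a quantitative version we obtain uniform error bounds for the solution and the vector field that do not depend on $\Delta t$. The bounds are nearly linear in the root mean square loss for smooth Morse or convex potentials. They are linear for all analytic potentials learned by tanh networks, and then $N+2$ generic trajectories suffice for $N$ parameters. Examples show that the uniqueness theorem fails for $C^{1,1}$ potentials and for models that are not gradients.
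\end{abstract}

\maketitle

\section{Introduction}

Physical laws act in continuous time, but they are observed at discrete times. A model that reproduces every observation may still move incorrectly between two of them. This paper asks whether that can happen when both the system and the model are gradient flows.

{\bf Optimal control neural networks.}
Tian, Ganapathysubramanian and Liu \cite{TGL} learn the potential of $\dot x=-\nabla f(x)$ by fitting the neural ODE \cite{CRBD} $\dot y=-\partial_yG(y,\theta)$ to samples $x_i=x(t_i)$. Let $J$ be the sum of the squared residuals. Their main result \cite[Theorem 2]{TGL} assumes Lipschitz gradients, bounded parameters and a step restriction $\Delta t\le 1/(2L_{G_y})$. It gives
\begin{equation}\label{old}
\begin{aligned}
\max_{0\le t\le T}|x(t)-y(t)|&\le C\big(\sqrt J+(\Delta t)^2\big),\\
\max_i|\nabla f(x_i)-\partial_yG(x_i,\theta)|&\le C\Big(\frac{\sqrt J}{\Delta t}+\Delta t\Big).
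\end{aligned}
\end{equation}
For a given step, no amount of training makes the right sides tend to zero. The modified loss of \cite[Theorem 3]{TGL} removes the factor $1/\Delta t$, but it keeps the additive terms.

{\bf Aliasing.}
There is a real obstruction behind these terms. Distinct vector fields can have the same flow map at time $\Delta t$, and then additional trajectories do not tell them apart. We show in Section \ref{sec:ex} that this happens under the assumptions of \cite{TGL}, with errors of exactly the orders in (\ref{old}). Our main finding is that continuity of the Hessians rules it out. The argument has three steps.
\begin{enumerate}
\item If the gradient flows of $f$ and $g$ have the same map at one time, then this map preserves the vector field $\nabla u$, where $u=f-g$. Near the critical points of $f$, this field is much smaller than $\nabla f$.
\item Every orbit approaches the critical set. Hence $\nabla f$ can be a multiple of $\nabla u$ only where $\nabla f=0$.
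\item By the Lagrange multiplier rule, $f$ can therefore be decreased at nearly constant $u$ until the critical set is reached. This forces $u$ to be constant.
\end{enumerate}

The results of the paper are as follows.
\begin{itemize}
\item For the loss over several trajectories, which is the one used for training in \cite{TGL}, we prove error bounds with no step restriction, no factor $1/\Delta t$ and no additive power of $\Delta t$ (Theorem \ref{main}). They hold on a whole potential well, including unobserved states and trajectories.
\item We prove that the flow map at one time determines a $C^2$ potential (Theorem \ref{unique}), together with a stability inequality (Theorem \ref{stable}).
\item For one trajectory we sharpen (\ref{old}) under its original assumptions, and we remove the additive terms in the analytic case (Theorem \ref{single}).
\end{itemize}

\subsection{Further related works}
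Discovery by linear multistep methods has errors of order $(\Delta t)^p$ \cite{KD,DGYZ}. For analytic fields and a small data step, Zhu, Jin, Zhu and Tang \cite{ZJZT} compare a trained neural ODE with an inverse modified equation, up to a learning error and a remainder that is exponentially small in the reciprocal of the step. The velocity matching loss of Farenga and Manzoni \cite{FM} approximates the velocity risk to order $(\Delta t)^2$. All these estimates retain a term that vanishes only with the step. Pan and B\"olcskei \cite{PB} obtain identifiability bounds from solution sets known in continuous time. Rates for noisy observations, which we do not consider, are studied in \cite{Sch}.

{\bf Uniqueness of the generator.}
In one dimension, uniqueness of a flow with a given time-one map near an attracting fixed point is classical, as are the periodic time changes used in our examples; see Szekeres \cite{Sz} and Kopell \cite{Ko}. Zeng et al.\ \cite{Zeng} characterize aliasing through the spectrum of the Koopman generator on suitable invariant subspaces. For $C^\infty$ fields near a nondegenerate sink with real spectrum, uniqueness can be obtained by comparing Taylor series. Lemma \ref{flat} below is a quantitative form of that comparison. Theorem \ref{unique} needs only two derivatives and allows an arbitrary critical set in any dimension. To our knowledge it is new.

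{\bf Analytic families.}
Sontag \cite{So} showed that finitely many generic experiments distinguish all distinguishable parameters of an analytic system; see also \cite{APSS}. C\^arstea \cite{Ca} derives H\"older stability from uniqueness in finite-dimensional analytic problems. Here uniqueness has to be proved, and Theorem \ref{stable} yields the exponent one. To pass to finite data we use Sontag's dimension count and a known Bernstein inequality for analytic families, based on the Bautin ideal \cite{FN,FY}.

Section \ref{sec:method} fixes the setting, and Section \ref{sec:err} states the error bounds. Section \ref{sec:ex} tests the hypotheses on examples, and Section \ref{sec:disc} discusses what remains open. The proofs are in the appendices.

\section{Method}\label{sec:method}

\subsection{Problem setup}
Let $f:\R^d\to\R$ be the unknown potential. Let $G(\cdot,\theta)$ be the model, with $\theta$ in a bounded control set $\A\subset\R^N$. We write $x(t;\xi)$ and $y(t;\xi,\theta)$ for the exact solutions of
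\[
\dot x=-\nabla f(x),\qquad \dot y=-\partial_yG(y,\theta),\qquad x(0)=y(0)=\xi .
\]
The Euclidean norm is $|\cdot|$. The region on which $f$ is to be learned is a potential well, meaning a bounded connected component $\Omega$ of a set $\{f<a\}$. Both $\Omega$ and $\Ob$ are forward invariant under the true flow. A well may contain any number of minima, saddles and degenerate critical points. If $f$ is coercive, every bounded set lies in a well.

\subsection{Data sampling}
Fix $T>0$. The data are the states $x(t_i;\xi_j)$, where $0=t_0<\dots<t_n=T$ and $\xi_1,\dots,\xi_m\in\Ob$. Their spacing in time and in space is measured by
\[
\Delta t=\max_i(t_{i+1}-t_i),\qquad q=\sup_{x\in\Omega}\min_j|x-\xi_j| .
\]
The case $n=1$, with only initial and final states observed, is allowed.

\subsection{Loss function}
We use the loss of \cite[Section 2.6]{TGL} and a normalized version of it:
\[
J(\theta)=\sum_{j=1}^m\sum_{i=1}^n|y(t_i;\xi_j,\theta)-x(t_i;\xi_j)|^2,
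\qquad \bar J(\theta)=q^d\,\frac{\Delta t}{T}\,J(\theta).
\]
Always $\bar J\le(\operatorname{diam}\Omega)^dJ$. For a uniform time grid and evenly spread initial points, $\bar J$ is comparable to the mean square residual $J/(mn)$. Our bounds hold at every $\theta\in\A$, so they apply to each iterate of any training algorithm that stays in $\A$.

\section{Error analysis}\label{sec:err}

We estimate the errors in the vector field and in the solution together, through
\[
\Err(\theta)=\max_{x\in\Ob}|\nabla f(x)-\partial_yG(x,\theta)|
+\max_{\xi\in\Ob,\ 0\le t\le T}|x(t;\xi)-y(t;\xi,\theta)| .
\]
The first two assumptions are those of \cite{TGL}.

{\bf Assumption 1.} $f\in C^1(\R^d)$, and $\nabla f$ has Lipschitz constant $L_f$.

{\bf Assumption 2.} $G\in C^1(\R^d\times\R^N)$, and $\partial_yG(\cdot,\theta)$ has Lipschitz constant $L_{G_y}$ for all $\theta\in\A$.

{\bf Assumption 3.} $\Omega$ is a bounded component of $\{f<a\}$, and $\nabla f\ne0$ on $\partial\Omega$.

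The next assumption enters only part (iii) of the main theorem. It holds for Morse, Morse--Bott and convex functions.

{\bf Assumption 4.} Each critical point $z\in\Omega$ of $f$ has a neighborhood on which either $f$ is convex or $|f-f(z)|\le C|\nabla f|^2$.

\begin{theorem}\label{main}
Let Assumptions 1--3 hold. In the following bounds, $\omega$, $C$ and $q_0$ do not depend on $\theta\in\A$, on the time grid or on the initial points.
\begin{enumerate}
\item[(i)] If $f\in C^2$ and $\partial_y^2G$ exists and is continuous in $(y,\theta)$, there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that
\[
\Err(\theta)\le\omega\big(\bar J(\theta)+q\big).
\]
\item[(ii)] If $f$ and $G$ are $C^\infty$, then for every $s>0$,
\[
\Err(\theta)\le C\Big[\log\Big(2+\frac1{\bar J(\theta)+q}\Big)\Big]^{-s}.
\]
\item[(iii)] If $f$ and $G$ are $C^\infty$ and Assumption 4 holds, then for every $\beta\in(0,1)$ and $s>0$,
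\begin{equation}\label{nearlin}
\Err(\theta)\le C\big(\bar J(\theta)^{\beta/2}+q^s\big).
\end{equation}
\item[(iv)] If $f$ and $G$ are real analytic, there is $q_0>0$ such that, whenever $q\le q_0$,
\begin{equation}\label{lin}
\Err(\theta)\le C\sqrt{\bar J(\theta)} .
\end{equation}
\end{enumerate}
In case (iv), if $m\ge N+2$, then (\ref{lin}) also holds for almost every $(\xi_1,\dots,\xi_m)\in\Omega^m$, whatever the value of $q$. The constant then depends on these points, but still not on $\theta$ or the time grid.
\end{theorem}

The proof is in Appendix \ref{app:main}. A tanh network of any fixed depth and width is analytic in $(y,\theta)$ and satisfies Assumption 2. Thus (iv) applies to the networks and to both potentials tested in \cite{TGL}, on any well satisfying Assumption 3. We do not assume that the network can represent $f$, or that it is injective in $\theta$.

The order in (\ref{lin}) is optimal. Indeed $\bar J\le(mq^d)(n\Delta t/T)\,\Err^2$, so for evenly spread data the error and the root mean square loss are comparable. In (ii) and (iii), the constants depend on the network only through $L_{G_y}$ and bounds for finitely many $y$-derivatives of $G$ on a bounded set. The number of parameters does not enter them.

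Part (i) rests on the following uniqueness theorem, proved in Appendix \ref{app:unique}.

\begin{theorem}\label{unique}
Let $f,g\in C^2(\R^d)$ have Lipschitz gradients, and let $\phi_t$ and $\psi_t$ be the flows of $-\nabla f$ and $-\nabla g$. Let $\Omega$ be a bounded component of $\{f<a\}$. If $\phi_h=\psi_h$ on $\Omega$ for one $h>0$, then $f-g$ is constant on $\Omega$.
\end{theorem}

To state the quantitative version, take $g=G(\cdot,\theta)$ and set
\begin{equation}\label{notation}
X=-\nabla f,\quad Y=-\nabla g,\quad u=f-g,\quad W=Y-X=\nabla u,\quad E=\frac{\psi_h-\phi_h}{h}.
\end{equation}
Write $\|\cdot\|_r$ for the norm of $C^r(\Ob)$. Let $\Gamma(\delta)$ be the supremum of $\|D\phi_t(x)\|$ over all $x\in\Ob$ and $t\ge0$ such that $|X(\phi_s(x))|\ge\delta$ for $0\le s\le t$. This quantity depends only on $f$ and $\Omega$, and it is at least $1$ for small $\delta$.

\begin{theorem}\label{stable}
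Let Assumptions 1--3 hold, with $f$ and $G$ of class $C^\infty$. For every integer $r\ge d+3$ there are $C,\delta_0>0$ such that
\begin{equation}\label{key}
\|W\|_0\le C\big(\delta^{\,r-d-2}\|W\|_r+\delta^{-d-4}\,\Gamma(\delta)\|E\|_1\big)
\end{equation}
for all $\theta\in\A$, $0<h\le T$ and $0<\delta\le\delta_0$.
\end{theorem}

The proof is in Appendix \ref{app:stable}. The first term on the right is proportional to a norm of the error $W$ itself. This allows it to be absorbed in the analytic case.

\begin{remark}
For training, \cite[Section 2.7]{TGL} recommends restarting the model at every observation. On a uniform grid this gives the loss $J_b=\sum_j|\psi_{\Delta t}(\xi_j)-\phi_{\Delta t}(\xi_j)|^2$, where $\xi_j$ now runs over all restart points. Since (\ref{key}) is uniform in $h$, the proofs of (ii), (iii) and the first assertion of (iv) apply with $q^dJ_b/(\Delta t)^2$ in place of $\bar J$. Again there is no additive term in $\Delta t$.
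\end{remark}

Finally we return to the exact setting of (\ref{old}). The following result is more elementary and does not use the gradient structure. Its first part is a one-dimensional sampling inequality of the type in \cite{Ma,ALT}.

\begin{theorem}\label{single}
Let Assumptions 1 and 2 hold, and let $m=1$ with a fixed initial point. For all $\theta\in\A$ and all time grids,
\begin{align*}
\max_{0\le t\le T}|x(t)-y(t)|&\le C\big((\Delta t\,J)^{2/5}+(\Delta t)^2\big),\\
\max_{0\le t\le T}|\nabla f(x(t))-\partial_yG(x(t),\theta)|&\le C\big((\Delta t\,J)^{1/5}+\Delta t\big).
\end{align*}
If $f$ and $G$ are real analytic, there is $h_0>0$ such that both left sides are at most $C\sqrt{\Delta t\,J}$ whenever $\Delta t\le h_0$.
\end{theorem}

These bounds imply (\ref{old}) by Young's inequality, because
\[
(\Delta t\,J)^{2/5}=(\sqrt J)^{4/5}\big((\Delta t)^2\big)^{1/5},\qquad
(\Delta t\,J)^{1/5}=(\sqrt J/\Delta t)^{2/5}(\Delta t)^{3/5}.
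\]
The proof is in Appendix \ref{app:single}.

\section{Examples}\label{sec:ex}

\subsection{Lipschitz gradients are not enough}
Let $d=1$, $f(x)=x^2/2$ and $0<h\le1/2$. Define $g$ by $g'(0)=0$ and
\[
g'(x)=\frac{x}{1+h\cos(2\pi h^{-1}\log|x|)}\qquad(x\ne0).
\]
Then $g'$ has Lipschitz constant at most $2+8\pi$, so $G=g$ satisfies Assumption 2 uniformly in $h$. Along a nonzero model trajectory, put $s=\log|y|$. The quantity $s+\frac{h^2}{2\pi}\sin(2\pi s/h)$ decreases at unit speed, so $\psi_h(x)=e^{-h}x=\phi_h(x)$. On the uniform grid with $\Delta t=h$, the loss is therefore zero for every choice of initial points.

For $\xi=1$, however, $|f'(x_i)-g'(x_i)|=x_ih/(1+h)$. At time $t=h/4+h^2/(2\pi)$ we have $y=e^{-h/4}$ and $x=e^{-t}$, which differ by an amount of order $h^2$. Thus neither additive term in (\ref{old}) can be improved under Assumptions 1 and 2 alone, even with infinitely many trajectories. Also, $C^2$ cannot be replaced by $C^{1,1}$ in Theorem \ref{unique}.

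\subsection{The model must be a gradient}
Let $d=2$, $f=(x_1^2+\lambda x_2^2)/2$ with $\lambda>1$, and
\[
Y(x)=-\nabla f(x)+\big(0,\ |x_1|^\lambda\sin(2\pi h^{-1}\log|x_1|)\big),
\]
with the perturbation cut off for large $|x_1|$. This field is $C^k$ for every integer $k<\lambda$. By variation of constants, on a given well its time-$h$ map differs from $\phi_h$ only by the term
\[
e^{-\lambda h}|x_1|^\lambda\int_0^h\sin\big(2\pi h^{-1}(\log|x_1|-t)\big)\,dt
\]
in the second component, and this term is zero. So no fixed finite smoothness gives uniqueness among general vector fields, however small $h$ is.

\subsection{The well must be bounded}
For $f(x)=x$ and $g'(x)=(1+\frac12\cos(2\pi x/h))^{-1}$, both time-$h$ maps equal $x\mapsto x-h$. These potentials are analytic.

\subsection{Smoothness does not give a linear bound}
Let $f=x^2/2$, $\Omega=(-2,2)$ and $\A=[0,1]$. Take $0\ne\chi\in C_c^\infty((\frac12,1))$ and
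\[
\partial_yG(y,\theta)=y+b\,\chi(y)\sin(y/\theta),\qquad b=e^{-1/\theta^2},
\]
with the perturbation equal to zero at $\theta=0$. This model is $C^\infty$, and $\Err\ge cb$ for small $\theta>0$. Since $D\psi_t=e^{-t}+O(b/\theta)$, formula (\ref{AG}) below gives, for $t\le T$,
\[
\psi_t(x)-\phi_t(x)=-b\int_0^te^{s-t}\chi(e^{-s}x)\sin(e^{-s}x/\theta)\,ds+O(b^2/\theta)=O(b\theta).
\]
The last step is an integration by parts. For evenly spread data, $\sqrt{\bar J}\le Cb\theta$. Letting $q\to0$ and then $\theta\to0$ shows that (\ref{nearlin}) is false for $\beta=1$.

\section{Discussion}\label{sec:disc}

For twice continuously differentiable gradient flows observed throughout a well, the time step places no limit on the accuracy of OCN. The error is controlled by the loss and by the spacing of the initial points. For analytic models the loss alone controls it, once there are enough trajectories.

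Our results have limits. The constants depend on the horizon $T$, and they may be large for strongly contracting flows. The modulus in Theorem \ref{main}(i) and the constants in (iv) are not explicit, and those in (iv) depend on the architecture. For smooth potentials that violate Assumption 4 we prove only logarithmic rates, and we do not know whether (\ref{nearlin}) holds for all of them. As in (\ref{old}), the loss refers to exact solutions, and we make no claim that training finds a small loss.

\appendix

\section{Proof of Theorem \ref{unique}}\label{app:unique}

We use the notation (\ref{notation}) in all the appendices. Let $L$ be a common Lipschitz constant of $X$ and $Y$, and let $V=a-\min_{\Ob}f$. Recall that
\begin{equation}\label{inv}
X(\phi_t(x))=D\phi_t(x)X(x),\qquad e^{-Lt}|X(x)|\le|X(\phi_t(x))|\le e^{Lt}|X(x)|
\end{equation}
for $t\ge0$, and likewise for $Y$ and $\psi_t$. For $x\in\Ob$ we have $\int_0^\infty|X(\phi_t(x))|^2dt\le V$. The integrand is Lipschitz in $t$, so $X(\phi_t(x))\to0$.

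Put $\phi=\phi_h$. The iterates of $\phi_h$ and $\psi_h$ agree on the open invariant set $\Omega$. Hence (\ref{inv}) gives
\begin{equation}\label{Winv}
W(\phi^k(x))=D\phi^k(x)W(x),\qquad x\in\Omega,\quad k\ge0 .
\end{equation}
Fix $x_0\in\Omega$. The set $K=\{x\in\Ob:f(x)\le f(x_0)\}$ is a compact forward invariant subset of $\Omega$.

{\it Step 1. For every $\eta>0$ there is $\delta>0$ such that}
\begin{equation}\label{small}
|W|\le\eta|X|\quad\text{on }\{x\in K:|X(x)|\le2\delta\}.
\end{equation}
By (\ref{inv}), $\phi(x)-x=A(x)X(x)=B(x)Y(x)$, with the continuous matrices $A=\int_0^hD\phi_t\,dt$ and $B=\int_0^hD\psi_t\,dt$. Let $z\in K$ satisfy $X(z)=0$. Then $\psi_h(z)=z$. Since $g$ decreases strictly along nonconstant orbits of $Y$, we get $Y(z)=0$. Comparing the derivatives of $\phi_h$ and $\psi_h$ at $z$ gives $e^{-hD^2f(z)}=e^{-hD^2g(z)}$.

The exponential is injective on symmetric matrices, so the two Hessians are equal. Thus $A(z)=B(z)$, and this matrix is positive definite. Near $z$ we have $W=(B^{-1}A-I)X$, and the matrix factor vanishes at $z$. Compactness now gives (\ref{small}).

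{\it Step 2. If $x\in K$ and $X(x)=cW(x)$ for some $c\in\R$, then $X(x)=0$.}
By (\ref{inv}) and (\ref{Winv}), the same relation holds at every $\phi^k(x)$. Apply (\ref{small}) with $\eta|c|<1$. It gives $X(\phi^k(x))=0$ for large $k$, and hence $X(x)=0$.

{\it Step 3. A conserved quantity.}
For $x\in\Omega$, the sequences $f(\phi^k(x))$ and $g(\phi^k(x))=g(\psi_{kh}(x))$ are bounded and nonincreasing. Therefore
\[
v(x)=\lim_{k\to\infty}u(\phi^k(x))
\]
exists. Let $\gamma:[0,S]\to\Omega$ be a piecewise $C^1$ curve with $\dot\gamma=\alpha(s)X(\gamma)+\beta(s)W(\gamma)$, where $\alpha$ and $\beta$ are bounded. By (\ref{inv}) and (\ref{Winv}),
\[
\frac d{ds}u(\phi^k(\gamma(s)))=\big[W\cdot(\alpha(s)X+\beta(s)W)\big](\phi^k(\gamma(s))).
\]
The right side is uniformly bounded. It tends to zero for each $s$, because $X$ tends to zero along every orbit, and so does $W$ by Step 1. By dominated convergence, $v$ is constant along $\gamma$.

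{\it Step 4. We have $u(x_0)=v(x_0)$.}
Fix $\eta>0$ and take $\delta$ from (\ref{small}). We use two moves, both of which preserve $v$ by Step 3.

(a) Given $x\in K$ and $\epsilon>0$, follow from $x$ the negative gradient flow of
\[
F=f+V\epsilon^{-2}(u-u(x))^2 .
\]
Along this curve $f\le F\le f(x)$. So the curve stays in $K$, and $|u-u(x)|\le\epsilon$ on it. It accumulates at a critical point of $F$, where $X=0$ by Step 2. Stop at the first point at which $|X|\le\delta$.

(b) From a point at which $|X|\le\delta$, follow the flow of $X$ until $|X|=2\delta$, or forever if this never happens. Along this curve, (\ref{small}) gives $|\frac d{dt}u|\le\eta|X|^2=-\eta\frac d{dt}f$. Also $\frac d{dt}|X|^2\le-2L\frac d{dt}f$. So if the move ends, it has lowered $f$ by at least $3\delta^2/(2L)$.

Start at $x_0$ and alternate the two moves, with $\epsilon=2^{-j}\eta$ in the $j$th move of type (a). No move increases $f$, so some move of type (b) never ends. Along that move, the values of $u$ at the times $kh$ converge to $v(x_0)$. Adding up the changes of $u$, we get $|u(x_0)-v(x_0)|\le\eta+\eta V$. Now let $\eta\to0$.

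Since $x_0$ was arbitrary, $u=v$ on $\Omega$. By Step 3, $u$ is then constant along the integral curves of $W=\nabla u$. Its derivative along these curves is $|W|^2$, so $W=0$ on the connected set $\Omega$. \qed

\section{Proof of Theorem \ref{stable}}\label{app:stable}

From now on, constants are uniform in $\theta\in\A$ and $h\in(0,T]$. Trajectories of $X$ and $Y$ that start in $\Ob$ stay in a fixed ball up to time $T$. The derivatives of each order of $X$, $Y$ and their flows are uniformly bounded along them. In particular $\|W\|_r\le C_r$.

Differentiating $\psi_{h-t}(\phi_t(x))$ in $t$ gives the Alekseev--Gr\"obner formula
\begin{equation}\label{AG}
E(x)=\frac1h\int_0^hD\psi_{h-t}(\phi_t(x))\,W(\phi_t(x))\,dt .
\end{equation}
Since $\Ob$ is forward invariant under $\phi_t$, it follows that
\begin{equation}\label{EW}
\|E\|_r\le C_r\|W\|_r,\qquad \Err\le(1+Te^{LT})\|W\|_0 .
\end{equation}
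Formula (\ref{AG}) and the second inequality need only $f,g\in C^2$.

By Assumption 3, $\Omega$ is a smooth domain. We use the standard interpolation inequalities
\begin{align}
\|w\|_k&\le C\big(\sigma^{r-k}\|w\|_r+\sigma^{-k}\|w\|_0\big),\label{int1}\\
\|w\|_k&\le C\big(\sigma^{r-k}\|w\|_r+\sigma^{-k-d/2}\|w\|_{L^2(\Omega)}\big),\label{int2}
\end{align}
for $0\le k<r$ and $0<\sigma\le1$. They follow from Taylor's formula on interior cones of size proportional to $\sigma$. Let
\[
S_\delta=\{z\in\Ob:|X(z)|\le\delta\}.
\]
The first lemma replaces Step 1 of Appendix \ref{app:unique}.

\begin{lemma}\label{flat}
There are $C,\delta_1>0$ with the following property. If $0<\delta\le\delta_1$ and $z\in S_\delta$, then the closed ball $B(z,\delta)$ lies in $\Omega$, and
\[
\max_{B(z,\delta)}|W|\le C\big(\|E\|_0+\delta^r\|W\|_r\big).
\]
\end{lemma}

\begin{proof}
Let $\epsilon\in(0,1)$ be a small constant to be fixed below. Put $\delta_1=\epsilon^2$ and $\rho=\delta/\epsilon$, so that $\delta\le\rho\le\epsilon$. Until $\epsilon$ is fixed, constants do not depend on it.

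For $|\zeta|\le1$ and $0\le t\le T$, write $\phi_t(z+\rho\zeta)=z+\rho\zeta_t$. By (\ref{inv}), $|\zeta_t|\le R$ for a constant $R\ge1$. On $B(z,R\rho)$ we have $|X|\le C\epsilon$, whereas $|X|$ has a positive minimum on $\partial\Omega$. So this ball lies in $\Omega$ if $\epsilon$ is small.

If $\|E\|_0>\epsilon$, the estimate follows from $\|W\|_0\le C$ once $\epsilon$ is fixed. We therefore assume $\|E\|_0\le\epsilon$. Then $\Lambda=|\psi_h(z)-z|\le Ch\epsilon$. Also $\Lambda\le C|Y(z)|$ by (\ref{inv}), and therefore
\[
he^{-2LT}|Y(z)|^2\le g(z)-g(\psi_h(z))\le \Lambda\big(|Y(z)|+L\Lambda\big)\le C\Lambda|Y(z)|.
\]
Hence $|Y(z)|\le C\epsilon$.

Let $A=D^2f(z)$ and $B=D^2g(z)$. We have $\dot\zeta_t=-A\zeta_t+O(\delta/\rho+\rho)$. Moreover, the orbit of $Y$ from $z+\rho\zeta_t$ stays within $O(\epsilon)$ of $z$ up to time $T$. Gronwall's inequality gives, for $0\le t\le h$,
\begin{equation}\label{freeze}
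\zeta_t=e^{-tA}\zeta+O(\epsilon),\qquad D\psi_{h-t}(z+\rho\zeta_t)=e^{-(h-t)B}+O(\epsilon).
\end{equation}

On $\R^d$-valued polynomials of degree less than $r$, use the norm $\|P\|_*=\max_{|\zeta|\le1}|P(\zeta)|$ and define
\[
\mathcal TP(\zeta)=\frac1h\int_0^he^{-(h-t)B}P(e^{-tA}\zeta)\,dt .
\]
The matrices $A$ and $B$ are symmetric. Choose orthonormal coordinates that diagonalize $A$ in the domain and $B$ in the range, with eigenvalues $\lambda_j$ and $\mu_i$. This does not change $\|\cdot\|_*$. Each monomial $\zeta^\alpha e_i$ is then an eigenvector of $\mathcal T$, with eigenvalue
\[
\frac1h\int_0^he^{-(h-t)\mu_i-t\,\alpha\cdot\lambda}\,dt\ge e^{-rLT}.
\]
Equivalence of norms on polynomials gives $\|P\|_*\le C\|\mathcal TP\|_*$.

Take $P$ to be the Taylor polynomial of degree $r-1$ of $\zeta\mapsto W(z+\rho\zeta)$ at $0$. Its remainder is $O(\rho^r\|W\|_r)$ for $|\zeta|\le R$. By (\ref{AG}) and (\ref{freeze}),
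\[
E(z+\rho\zeta)=\mathcal TP(\zeta)+O(\epsilon\|P\|_*)+O(\rho^r\|W\|_r),\qquad|\zeta|\le1 .
\]
Thus $\|P\|_*\le C(\|E\|_0+\epsilon\|P\|_*+\rho^r\|W\|_r)$. Fix $\epsilon$ small enough to absorb the middle term. Adding the Taylor remainder proves the lemma.
\end{proof}

Take $\delta_0\le\min\{1/2,e^{-LT}\delta_1\}$ so small that $\Gamma(\delta_0)\ge1$. For $\delta\le\delta_0$, put
\[
\kappa=C_*\big(\delta^{r-1}\|W\|_r+\delta^{-3}\Gamma(\delta)\|E\|_1\big),
\]
where $C_*\ge1$ is chosen in the next lemma. We may assume $W\not\equiv0$ on $\Ob$, so that $\kappa>0$.

\begin{lemma}\label{lagr}
If $C_*$ is large enough, then every $x\in\Ob$ at which $X(x)=cW(x)$ with $|c|<1/\kappa$ belongs to $S_\delta$.
\end{lemma}

\begin{proof}
The defect in (\ref{Winv}) is now
\[
\mathcal R:=W\circ\phi_h-D\phi_h\,W=Y\circ\phi_h-Y\circ\psi_h+h\,DE\;Y ,
\]
as follows from (\ref{inv}) for both flows. Hence $|\mathcal R|\le Ch\|E\|_1$ on $\Ob$.

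Suppose $|X(x)|>\delta$, and let $\tau$ be the first time at which $|X(\phi_\tau(x))|=\delta$. Then $\tau\le V\delta^{-2}$. Put $k=\lfloor\tau/h\rfloor$ and $x_j=\phi_{jh}(x)$. By (\ref{inv}), $\delta\le|X(x_k)|\le e^{LT}\delta$.

The field $Z=X-cW$ satisfies $Z(x_0)=0$ and $Z(x_{j+1})=D\phi_h(x_j)Z(x_j)-c\,\mathcal R(x_j)$. Therefore
\[
|Z(x_k)|=\Big|c\sum_{j=0}^{k-1}D\phi_{(k-1-j)h}(x_{j+1})\mathcal R(x_j)\Big|\le C|c|\,\delta^{-2}\Gamma(\delta)\|E\|_1 .
\]
Apply Lemma \ref{flat} at $x_k$, with $e^{LT}\delta$ in place of $\delta$. We obtain
\[
\delta\le|c|\,|W(x_k)|+|Z(x_k)|\le C|c|\big(\delta^r\|W\|_r+\delta^{-2}\Gamma(\delta)\|E\|_1\big)=\frac C{C_*}|c|\kappa\,\delta .
\]
For $C_*\ge C$ this contradicts $|c|\kappa<1$.
\end{proof}

We now bound the oscillation of $u$. Given $x_0\in\Omega$, let $z$ minimize
\[
F=f+\Psi(u-u(x_0)),\qquad\Psi(s)=\sqrt{1+s^2/\kappa^2}-1,
\]
over $\Ob$. Since $f(z)\le F(z)\le f(x_0)<a$, the point $z$ is interior. So $X(z)=cW(z)$ with $c=\Psi'(u(z)-u(x_0))$. As $|\Psi'|<1/\kappa$, Lemma \ref{lagr} gives $z\in S_\delta$. Also $\Psi(u(z)-u(x_0))\le V$, so
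\[
|u(z)-u(x_0)|\le(V+1)\kappa .
\]

We finish with a covering argument, as in Sard's theorem. Cover $S_\delta$ by at most $C\delta^{-d}$ balls of radius $\delta$ with centers in $S_\delta$. By Lemma \ref{flat}, $u$ varies by at most $C\kappa$ on each ball. Thus $u(\Omega)$ is covered by $C\delta^{-d}$ intervals of length $C\kappa$. The set $u(\Omega)$ is an interval, since $\Omega$ is connected. Hence
\[
\|u-u(x_0)\|_0\le C\delta^{-d}\kappa .
\]
Apply (\ref{int1}) to $u-u(x_0)$, with $k=1$, $\sigma=\delta$ and $r+1$ in place of $r$. This gives $\|W\|_0\le C(\delta^r\|W\|_r+\delta^{-d-1}\kappa)$, which implies (\ref{key}). \qed

\section{Proof of Theorem \ref{main}}\label{app:main}

By (\ref{EW}) it suffices to bound $\|W\|_0$. Since $\|W\|_0\le C$, parts (i)--(iii) need proof only for small $\bar J+q$.

At least $T/(2\Delta t)$ of the times $t_i$ lie in $[T/2,T]$. Let $h$ be one of them with the smallest contribution to $J$. For this $h$,
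\begin{equation}\label{ell}
\ell^2:=q^d\sum_{j=1}^m|E(\xi_j)|^2\le\frac{8}{T^2}\,\bar J .
\end{equation}

\subsection{Proof of (i)}
It suffices to show that $\|W\|_0\to0$ along every sequence of parameters, grids and initial points with $\bar J+q\to0$. Passing to subsequences, assume that $\theta\to\theta_*\in\overline\A$ and $h\to h_*\in[T/2,T]$. Then $E$ and $W$ converge uniformly on $\Ob$ to the corresponding functions $E_*$ and $W_*$.

If $E_*\not\equiv0$, then eventually $|E|\ge c>0$ on a fixed ball in $\Omega$. This ball contains at least $c'q^{-d}$ initial points, which contradicts $\ell\to0$. So $E_*=0$, and Theorem \ref{unique} gives $W_*=0$.

\subsection{Proof of (ii) and (iii)}
We use the following sampling inequality \cite{Ma,ALT}. On a bounded Lipschitz domain $\Omega$, for an integer $r>d/2$ and all sufficiently small $q$, every $w\in H^r(\Omega)$ satisfies
\[
\|w\|_{L^2}\le Cq^r\|w\|_{H^r}+C\Big(q^d\sum_j|w(\xi_j)|^2\Big)^{1/2}.
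\]
Together with (\ref{EW}) and (\ref{int2}), it gives, for $r\ge d+3$ and $0<\sigma\le1$,
\begin{align}
\|E\|_{L^2}&\le C\big(\ell+q^r\|W\|_r\big),\label{samp}\\
\|E\|_1&\le C\big(\sigma^{r-1}\|W\|_r+\sigma^{-1-d/2}\|E\|_{L^2}\big).\label{E1}
\end{align}

For (ii), put $\varepsilon=\bar J+q$. Then $\|E\|_{L^2}\le C\varepsilon^{1/2}$. The choice $\sigma^{r+d/2}=\varepsilon^{1/2}$ in (\ref{E1}) gives $\|E\|_1\le C\varepsilon^{1/4}$. An orbit can satisfy $|X|\ge\delta$ for a time at most $V\delta^{-2}$, so $\Gamma(\delta)\le\exp(LV\delta^{-2})$. Take $\delta^{-2}=(8LV)^{-1}\log(1/\varepsilon)$ in (\ref{key}). The result is
\[
\|W\|_0\le C\big(\delta^{r-d-2}+\delta^{-d-4}\varepsilon^{1/8}\big)\le C\big(\log(1/\varepsilon)\big)^{-(r-d-2)/2}.
\]
Since $r$ is arbitrary, (ii) follows.

For (iii), we first show that $\Gamma(\delta)\le C\delta^{-\nu}$ for some $\nu\ge0$. Cover the critical set in $\Ob$ by finitely many open neighborhoods as in Assumption 4. Outside their union $|X|\ge c>0$, so an orbit spends a bounded time there.

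Consider a neighborhood on which $|f-f(z)|\le C|X|^2$. While an orbit lies in it and $|X|\ge\delta$, we have $-\frac d{dt}f\ge c(\delta^2+|f-f(z)|)$. Since $f$ is monotone along the orbit, the total time spent in this way is at most
\[
C\int_{-V}^V\frac{ds}{\delta^2+|s|}\le C\log(1/\delta).
\]
Where $f$ is convex, solutions of the variational equation $\dot w=-D^2f\,w$ do not grow in norm. Elsewhere they grow at rate at most $L$. This proves the bound on $\Gamma$.

Put $\nu'=\nu+d+5$, which does not depend on $r$. By (\ref{key}) and (\ref{E1}) with $\sigma=\delta$,
\[
\|W\|_0\le C\big(\delta^{r-\nu'}+\delta^{-\nu'-d/2}\|E\|_{L^2}\big).
\]
Take $r>\nu'$ and $\delta^{r+d/2}=\ell+q^r$. By (\ref{samp}), we get $\|W\|_0\le C(\ell+q^r)^{(r-\nu')/(r+d/2)}$. The exponent tends to $1$ as $r\to\infty$. With (\ref{ell}), this proves (\ref{nearlin}).

\subsection{Proof of (iv)}
The next lemma is of a known type \cite{FN,FY}. We include a proof because we also need the representation (\ref{bautin}).

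\begin{lemma}\label{bern}
Let $\Omega$ be a bounded smooth domain, and let $\mathcal K$ be a compact subset of a Euclidean space. Let $w(x,p)$ be real analytic near $\Ob\times\mathcal K$. Then for every $r$ there is $C$ such that $\|w(\cdot,p)\|_r\le C\|w(\cdot,p)\|_0$ for all $p\in\mathcal K$.
\end{lemma}

\begin{proof}
We may assume that $w$ is scalar. Fix $(x_0,p_0)\in\Ob\times\mathcal K$ and put $c_\alpha(p)=\partial_x^\alpha w(x_0,p)$. The ring of analytic germs at $p_0$ is Noetherian. So the ideal generated by all the $c_\alpha$ is generated by those with $|\alpha|\le k$, for some $k$.

Let $I$ be the ideal they generate in the local ring of analytic germs at $(x_0,p_0)$, and let $\mathfrak m$ be the maximal ideal of that ring. Taylor expansion in $x$ shows that $w\in I+\mathfrak m^j$ for every $j$. By Krull's intersection theorem, $w\in I$. That is,
\begin{equation}\label{bautin}
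w(x,p)=\sum_{|\alpha|\le k}c_\alpha(p)\,w_\alpha(x,p)
\end{equation}
near $(x_0,p_0)$, with analytic functions $w_\alpha$.

Differentiate (\ref{bautin}) in $x$, and cover $\Ob\times\mathcal K$ by finitely many smaller neighborhoods. This gives one $k$ such that $\|w(\cdot,p)\|_r\le C_r\|w(\cdot,p)\|_k$ for all $r$ and all $p\in\mathcal K$. Now (\ref{int1}), with $r=k+1$ and a small fixed $\sigma$, gives $\|w(\cdot,p)\|_k\le C\|w(\cdot,p)\|_0$.
\end{proof}

Take $r=d+3$. Lemma \ref{bern} with $\mathcal K=\overline\A$ gives $\|W\|_r\le C\|W\|_0$. For a small fixed $\delta$, the first term on the right of (\ref{key}) can be absorbed, so $\|W\|_0\le C\|E\|_1$. For a small fixed $\sigma$, the first term on the right of (\ref{E1}) can be absorbed as well. Hence
\begin{equation}\label{WE}
\|W\|_0\le C\|E\|_{L^2}.
\end{equation}
Now (\ref{samp}) gives $\|W\|_0\le C(\ell+q^r\|W\|_0)$. For $q\le q_0$ this proves (\ref{lin}).

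It remains to treat generic initial points. Regard $E=E(x,p)$ as an analytic function of $x$ and $p=(\theta,h)$, where $p$ lies near $\mathcal K=\overline\A\times[T/2,T]\subset\R^{N+1}$. In view of (\ref{ell}) and (\ref{WE}), it suffices to prove that, for almost every $(\xi_j)\in\Omega^m$,
\begin{equation}\label{generic}
\|E(\cdot,p)\|_0\le C\max_j|E(\xi_j,p)|,\qquad p\in\mathcal K .
\end{equation}
By compactness, it is enough to do so for $p$ near a given $p_0\in\mathcal K$.

Cover $\Ob$ by finitely many balls centered in $\Ob$, on which (\ref{bautin}) holds for each component of $E$ and all $p$ in a common ball $U$ around $p_0$. Let $c_1,\dots,c_k$ be all the coefficients that occur. Each is an $x$-derivative of a component of $E$ at one of the centers. If they all vanish identically, then so does $E$, and there is nothing to prove.

Otherwise we use Hironaka's principalization theorem \cite{Hi,BM}, in the following form. After shrinking $U$, there is a proper surjective analytic map $\pi:M\to U$ from an analytic manifold of dimension $N+1$ with this property: every point of $M$ has a connected neighborhood $M'$ on which one of the functions $c_l\circ\pi$, call it $c$, is not identically zero and divides all the others.

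On such a neighborhood,
\[
E(x,\pi(\mu))=c(\mu)\tilde E(x,\mu),
\]
where $\tilde E$ is analytic. The definitions of $\tilde E$ on different balls agree because $\{c\ne0\}$ is dense. One $x$-derivative of a component of $\tilde E$, taken at one of the centers, equals $1$ for all $\mu\in M'$. The union of the balls is connected, so $\tilde E(\cdot,\mu)$ vanishes only to finite order at each point of $\Omega$.

Suppose that $\tilde E(\xi_j,\mu)=0$ for all $j$. For each $j$ there is then an $x$-derivative $w_j$ of a component of $\tilde E$, possibly of order zero, such that
\[
w_j(\xi_j,\mu)=0,\qquad\nabla_xw_j(\xi_j,\mu)\ne0 .
\]
There are countably many choices of $(w_1,\dots,w_m)$. For each choice, these conditions define a submanifold of $\Omega^m\times M'$ of dimension $md+N+1-m<md$. Its projection to $\Omega^m$ has measure zero.

So for almost every $(\xi_j)$, the continuous function $\max_j|\tilde E(\xi_j,\mu)|$ is positive on $M'$. On compact subsets of $M'$ it therefore bounds $\|\tilde E(\cdot,\mu)\|_0$, up to a constant. Multiply this inequality by $|c(\mu)|$. Since $\pi$ is proper and surjective, the images of finitely many such compact sets, chosen independently of $(\xi_j)$, cover a neighborhood of $p_0$. This proves (\ref{generic}). \qed

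\section{Proof of Theorem \ref{single}}\label{app:single}

Put $w=y-x$, and let $M$ be the Lipschitz constant of $\dot w$ on $[0,T]$. By Assumptions 1 and 2 and the boundedness of $\A$, the quantities $M$, $|w|$ and $|\dot w|$ are uniformly bounded. Also
\begin{equation}\label{Wx}
|W(x(t))|\le|\dot w(t)|+L|w(t)| .
\end{equation}

Let $3\Delta t\le\sigma\le T$, and let $t$ lie in a subinterval of $[0,T]$ of length $\sigma$. The first and last thirds of this interval each contain at least $\sigma/(6\Delta t)$ observation times. So each contains a time at which $|w|^2\le6\Delta t\,J/\sigma$. These two times are at least $\sigma/3$ apart. Comparing $w$ with its linear interpolant at them gives
\begin{equation}\label{one}
|w(t)|+\sigma|\dot w(t)|\le C\big(\sigma^{-1/2}\sqrt{\Delta t\,J}+M\sigma^2\big).
\end{equation}

Choose $\sigma=\max\{3\Delta t,(\Delta t\,J)^{1/5}\}$. If $\sigma\le T$, the right side of (\ref{one}) is at most $C\sigma^2$, and both estimates follow with (\ref{Wx}). If $\sigma>T$, they follow from the uniform bounds on $w$ and $\dot w$.

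In the analytic case, Lemma \ref{bern} on the interval $(0,T)$ gives $M\le C\max|w|$. Fix $\sigma\le T$ so small that the last term in (\ref{one}) can be absorbed, and put $h_0=\sigma/3$. Then $|w|+|\dot w|\le C\sqrt{\Delta t\,J}$ on $[0,T]$ whenever $\Delta t\le h_0$. Together with (\ref{Wx}), this completes the proof. \qed

\end{document}
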